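# RECOVERING A POPULATION OF PREFERENCES FROM SHORT, NOISY EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of many subjects answers a few random binary choice problems. Preferences differ across subjects. So do error probabilities, which are unknown and restricted only by a margin condition with exponent $k$. We determine how many problems each subject must answer for the distribution of preferences to be recovered within $\eta$. For every design and every connected class of finite VC dimension, the answer is of order $\ln(1/\eta)$ when $k=0$ and, up to logarithms, $\eta^{-k}$ when $k>0$. Recovering a single subject takes $\eta^{-(2k+1)}$. For the class of all monotone preferences over $d$ goods, the answer is $\eta^{-(d+k)}$, up to logarithms. For classes of finite VC dimension we also determine how many subjects these short experiments require.

## 1. Introduction

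This paper asks how long a choice experiment must be when the object of interest is the distribution of preferences in a population.

Chambers, Echenique, and Lambert (2021; henceforth CEL) show that one subject's preference can be recovered from noisy binary choices without a model of the noise. Their online appendix obtains sample sizes by bounding, with a power $k$, how quickly choices become random near indifference. Even the best estimator then needs about $\eta^{-(2k+1)}$ choices to reach accuracy $\eta$. Large experiments, however, have many subjects and comparatively few choices from each. The usual remedy is a parametric model of errors, which gives up the main attraction of CEL's approach. Without such a model, it is unclear how far differences in taste can be separated from mistakes.

We show that they can be separated by experiments much too short to recover anyone's preference, and we find what this costs. For a connected class of finite VC dimension, the orders of magnitude are as follows. Powers of $\eta$ are stated up to logarithms.

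| Errors | Problems to recover one subject | Problems per subject to recover the population | Logarithm of the number of subjects then needed |
|---|---|---|---|
| $k=0$ | $\eta^{-1}$ | $\ln(1/\eta)$ | $\ln^2(1/\eta)$ |
| $k>0$ | $\eta^{-(2k+1)}$ | $\eta^{-k}$ | $\eta^{-k}$ |

We prove upper and lower bounds for the last two columns. The exponents depend neither on the class nor on the design. Under a regularity condition that subjective expected utility satisfies, we also trace the trade-off between problems and subjects. Our general upper bound needs no VC assumption, and it is tight, up to logarithms, for the class of all monotone preferences.

The upper bound has two steps. First, the experimenter computes how the population would behave if every subject were replaced by a copy who rarely errs. Each simulated problem costs about $\eta^{-k}$ real ones. The copies still err, in an arbitrary pattern, on a fraction $\eta$ of problems. The second and main step shows that these remaining errors are harmless. They cannot be treated as a perturbation, because extrapolating from short experiments to long ones can magnify discrepancies by a power of $1/\eta$. We absorb them into the class of preferences, with an allowance that changes with the length of the experiment.

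Section 2 presents the model and Section 3 the theorems. Sections 4 and 5 treat the two environments of CEL's appendix, and Section 6 discusses limitations. The longer proofs are in the appendices.

**1.1. Related literature.** The closest general results are due to Yang, Hanneke, and Carbonell (2013, 2015). They show that, without errors, $v$ observations per subject identify a distribution over a class of VC dimension $v$, and they give rates for smooth distributions. We follow their plan of passing from short records to long ones. Theorem 2 shows that, with unknown errors, no fixed number of observations suffices.

For linear preferences, identification from very few choices is studied by Gautier and Kitamura (2013) and Ge, Halpern, Kehne, and Vorobeychik (2026). Aiyer and Shao (2026) show that logarithmically many repeated comparisons are necessary and sufficient to rank alternatives by average utility under a known logit model. Chernozhukov, Fernández-Val, Hahn, and Newey (2013) study how bounds on average effects shrink as a panel lengthens.

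Tian, Kong, and Valiant (2017) and Vinayak, Kong, Valiant, and Kakade (2019) estimate a population of coins, each tossed $m$ times. They find that accuracy $1/m$ is possible although each coin is known only within $1/\sqrt m$. This is the analog of our problem with a single, repeated choice problem, and we borrow their use of polynomials. In our model the problems need never repeat, and the target is a whole preference.

Our restriction on errors is the margin condition of Mammen and Tsybakov (1999). The lower bounds use moment matching, as in Cai and Low (2011). The one for monotone preferences also uses block composition of dual polynomials (Sherstov, 2013).

## 2. Model

Let $X$ be a set of alternatives. A *problem* is a pair $z=(x,y)\in Z=X\times X$. The *design* is a known probability measure $\lambda$ on $Z$. We identify a preference $\succeq$ with the measurable function $c:Z\to\{\pm1\}$ that equals $1$ when $x\succeq y$, and fix a class $\mathcal P$ of preferences. The Kemeny distance is
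$$\rho(c,c')=\lambda\{c\ne c'\}.$$
An *$\varepsilon$-net* is a subset of $\mathcal P$ that has a member within $\varepsilon$ of every preference in $\mathcal P$. Let $H(\varepsilon)$ be the natural logarithm of the size of a smallest $\varepsilon$-net.

A *subject* is a pair $(c,g)$, with $c\in\mathcal P$ and $g:Z\to[-1,1]$. Facing $z=(x,y)$, he chooses $x$ with probability $(1+g(z))/2$, independently across problems. His *answer* is $1$ if he chooses $x$ and $-1$ otherwise. Fix $a\in(0,1)$ and $k\ge0$. The subject is *admissible* if
$$\lambda\{z:c(z)g(z)<at^k\}\le t\qquad\text{for all }t\in(0,1].\tag{1}$$
In particular, $cg\ge0$ almost everywhere. When $k=0$, error probabilities are bounded away from $1/2$, as in Chambers, Echenique, and Lambert (2023). Logit and probit errors typically give $k=1$.

A *population* is a probability distribution over subjects, with $c$ and $g$ jointly measurable in the subject and the problem. It is admissible if all its subjects are. We write $\mu$ for its distribution of preferences. Distributions are compared by the Wasserstein distance $W(\mu,\mu')$, the infimum of $\mathbf E\rho(c,c')$ over couplings.

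The experimenter draws $n$ subjects independently. Each answers his own $m$ problems, drawn independently from $\lambda$. A subject's problems and answers form his *record*. Let $N(\eta,m)$ be the least $n$ for which some estimator $\hat\mu$ satisfies
$$\Pr\big(W(\hat\mu,\mu)\le\eta\big)\ge2/3\quad\text{for every admissible population},$$
with $N(\eta,m)=\infty$ if there is none. The length of the shortest adequate experiment is
$$M(\eta)=\min\{m:N(\eta,m)<\infty\}.$$
Asymptotic notation refers to $\eta\to0$ with the model fixed. A tilde hides powers of $\ln(1/\eta)$.

## 3. Main results

**3.1. The number of problems.** Our first result needs only total boundedness.

**Assumption 1.** $H(\varepsilon)$ is finite for every $\varepsilon>0$.

This holds in every model covered by CEL's consistency theorem. There, $\mathcal P$ is compact under closed convergence, and closed convergence implies pointwise convergence outside a null set of indifferent pairs.

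**Theorem 1.** *Under Assumption 1, for all $\eta\in(0,1)$,*
$$M(\eta)\le C\,\big(1+H(\eta/C)\big)\,\eta^{-k}\ln^{35}(2/\eta),$$
*where $C$ depends only on $a$ and $k$.*

The proof is in Appendix A. For parametric theories, the bound is tight up to logarithms.

**Assumption 2.** $\mathcal P$ has finite VC dimension $v$, and it is connected with positive diameter under $\rho$.

**Theorem 2.** *Under Assumption 2,*

(1) *if $k=0$, then $M(\eta)=\Theta(\ln(1/\eta))$;*

(2) *if $k>0$, then $M(\eta)=\tilde\Theta(\eta^{-k})$.*

*The lower bounds hold even if the experimenter selects the problems adaptively.*

By comparison, the Kemeny-minimizing estimator recovers one subject from $\tilde O(\eta^{-(2k+1)})$ problems, and that exponent cannot be improved. These are standard facts about classification under a margin condition (see Massart and Nédélec, 2006).

Theorem 2 is also a statement about partial identification, since its lower bounds come from populations whose records have exactly the same law. With $m$ problems per subject, the largest diameter of an identified set is $e^{-\Theta(m)}$ if $k=0$. If $k>0$, it is $m^{-1/k}$ up to logarithms. Thus, when $k=1$, each subject is known only within about $m^{-1/3}$, while the population is identified within about $m^{-1}$.

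**3.2. The number of subjects.** Part of the next result needs a bounded disagreement coefficient, in the sense of Hanneke (2007).

**Assumption 3.** There is $\theta\ge1$ with the following property. For all $c\in\mathcal P$ and $r>0$, there is a set $E(c,r)$ of measure at most $\theta r$ outside of which every preference within distance $r$ of $c$ agrees with $c$.

**Theorem 3.** *Under Assumption 2, there is a constant $C$ for which the following hold.*

(1) *Let $k=0$ and fix $\omega\in(0,1)$. Uniformly over $C\ln(1/\eta)\le m\le\eta^{-\omega}$,*
$$\ln N(\eta,m)=\Theta\big(\ln^2(1/\eta)\big).$$

(2) *Let $k>0$ and add Assumption 3. Uniformly over $\eta^{-k}\ln^C(1/\eta)\le m\le\eta^{-(2k+1)}$,*
$$1+\ln N(\eta,m)=\tilde\Theta\left(\min\left\{\eta^{-k},\ \frac{\eta^{-(2k+1)}}{m}\right\}\right).$$
*Assumption 3 is needed only for the upper bound, and only when $m>\eta^{-(k+1)}$.*

The upper bounds in Theorems 2 and 3 are proved in Appendix B, and the lower bounds in Appendix C.

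When $k>0$ there are therefore three thresholds. Below $\eta^{-k}$ problems, no number of subjects suffices. Between $\eta^{-k}$ and $\eta^{-(k+1)}$, exponentially many subjects are needed, and extra problems barely change the order of the exponent. After that, the exponent falls in inverse proportion to $m$, until individual estimation becomes possible at $\eta^{-(2k+1)}$.

In particular, if $k>0$ and the number of subjects is polynomial in $1/\eta$, every estimator needs $\Omega(\eta^{-(2k+1)}/\ln(1/\eta))$ problems per subject. At such sample sizes, no method of pooling shortens the experiment by more than logarithmic factors, relative to applying CEL's estimator to each subject separately.

## 4. Subjective expected utility preferences

Consider the environment of Section S.3 of CEL's appendix, with $s\ge1$ states and $d\ge3$ prizes. Alternatives are acts in $(\Delta^{d-1})^s$, drawn independently and uniformly. A preference is given by a prior $p$ and a unit vector of utilities $u$ whose coordinates sum to zero. In place of (1), we ask that every subject satisfy their condition (S.2): he chooses the better of $x$ and $y$ with probability at least
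$$\tfrac12+C_0|EU(x)-EU(y)|^k.$$
Here $k>0$, and $C_0>0$ is small enough that the bound never exceeds one.

**Corollary 1.** *In this environment, $M(\eta)=\tilde\Theta(\eta^{-k})$, and $N(\eta,m)$ obeys Theorem 3(2).*

The bound in CEL's Corollary S.2, for one subject, has exponent $8s(d-1)+4k$. The numbers of states and prizes do not enter our exponents.

*Proof.* Put $w=p\otimes u/\|p\|$, so that
$$EU(x)-EU(y)=\|p\|\langle w,x-y\rangle,\qquad s^{-1/2}\le\|p\|\le1.$$
Preferences are thus halfspaces in $x-y$, and they have finite VC dimension. In the space of matrices with zero row sums, $x-y$ has bounded support and a bounded density, which is bounded below near the origin. Hence $\rho(c,c')$ is within constant factors of $\|w-w'\|$, and
$$\lambda\{|\langle w,x-y\rangle|\le t\}=O(t).$$
The first fact gives Assumption 2, as the parameter space is connected. The second shows that (S.2) implies (1) for some $a$. If $\rho(c,c')\le r$, then $c$ and $c'$ disagree only where $|\langle w,x-y\rangle|=O(r)$. This gives Assumption 3, and the upper bounds follow.

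The subjects in Appendix C err only where two preferences at distance $r$ disagree, and there $cg\ge ar^k$. For $k>0$, that argument is unchanged if $a$ is replaced by any larger constant. With a large enough constant, these subjects satisfy (S.2). The lower bounds follow. □

## 5. Commodity-space environments

Let $X=[0,1]^d$ with $d\ge2$, and let $\lambda$ be uniform. Let $\mathcal P$ consist of all complete, transitive, and continuous preferences that are strictly monotone with respect to $\gg$. This class has infinite VC dimension, so it lies outside the scope of CEL's Corollary S.1.

**Corollary 2.** *For every $k\ge0$, $M(\eta)=\tilde\Theta(\eta^{-(d+k)})$.*

The proof is in Appendix D. Here $H(\eta)=\tilde O(\eta^{-d})$, so both factors in Theorem 1 are needed: the cost of a rich class and the cost of errors multiply.

## 6. Discussion

The results determine exponents. The constants and the powers of logarithms are large, and we have not tried to reduce them. The estimator of Theorem 1 is not claimed to be computationally efficient. It uses $\lambda$, $a$, and $k$, and it relies on errors being independent across problems for a given subject. We do not know whether Assumption 3 can be removed from Theorem 3.

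## Appendix A. Proof of Theorem 1

We use three known facts here and in Appendix B.

**(F1)** A set $A\subseteq\{\pm1\}^p$ of VC dimension at most $w$ spans at most $w|A|$ edges of the hypercube (Haussler, Littlestone, and Warmuth, 1994).

**(F2)** Under any probability measure, a class of VC dimension $v$ has an $\varepsilon$-net of size at most $e(v+1)(2e/\varepsilon)^v$ (Haussler, 1995). Any $p$ of its members cut $Z$ into at most $(p+1)^{2^{v+1}}$ cells, by Sauer's lemma and Assouad's (1983) bound on the dual dimension.

**(F3)** For $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$, there is a polynomial $P$ of degree $\ell=O(\gamma^{-1}\ln(1/\varepsilon))$ with $|P|\le1$ on $[-1,1]$ and $|P(u)-\operatorname{sgn}u|\le\varepsilon$ for $\gamma\le|u|\le1$ (see Gilyén, Su, Low, and Wiebe, 2019). Expanding $P$ in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $3^{\ell+1}$.

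Given two populations, let $\Delta_j$ be the $L^1$ distance between the laws of a record of length $j$. It is nondecreasing in $j$. Call a population *$\varepsilon$-accurate* if each subject's answer to a random problem contradicts his preference with probability at most $\varepsilon$. Such a population need not be admissible.

**Lemma 1.** *Let $f:\{\pm1\}^p\to\mathbf R$ be supported on a set of VC dimension at most $w$. For $R\subseteq\{1,\dots,p\}$, let $f_R$ be the marginal of $f$ on $R$. Let $F_j(f)$ be the average of $\|f_R\|_1$ over the sets of size $j$. Then, for $1\le j\le p$,*
$$F_{j-1}(f)\ge(1-2w/j)\,F_j(f).$$

*Proof.* Every marginal of $f$ satisfies the hypothesis, so it suffices to take $j=p$. Summing out a coordinate merges the endpoints $y,y'$ of each edge in that direction. The merger lowers the norm by at most $2\min\{|f(y)|,|f(y')|\}$. By (F1), the total loss over all $p$ directions is at most
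$$2\int_0^\infty\#\{\text{edges within }\{|f|>t\}\}\,dt\le2w\int_0^\infty\#\{|f|>t\}\,dt=2w\|f\|_1.$$
Divide by $p$. □

For a list $\mathbf z$ of problems, let $f^{\mathbf z}$ be the difference between the two populations' distributions of answers. Averaging over $\mathbf z$ gives $\mathbf EF_j(f^{\mathbf z})=\Delta_j$.

**Lemma 2.** *For two $\varepsilon$-accurate populations and every $p$,*
$$W(\mu,\mu')\le20\varepsilon+2e^{H(\varepsilon)-p\varepsilon/2}+\Delta_p.$$

*Proof.* Fix a smallest $\varepsilon$-net. Given a record of length $p$, let $\hat c$ be a member that contradicts the fewest answers. The member nearest to the subject's preference $c$ contradicts each answer with probability at most $2\varepsilon$. Any member farther than $10\varepsilon$ from $c$ does so with probability at least $9\varepsilon$. Chernoff bounds at the threshold $4p\varepsilon$ and a union bound give
$$\mathbf E\rho(\hat c,c)\le10\varepsilon+e^{H(\varepsilon)-p\varepsilon/2}.$$
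The laws of $\hat c$ in the two populations are within $\Delta_p$ in $L^1$, and $\rho\le1$. The triangle inequality completes the proof. □

The next proposition is the main step.

**Proposition 1.** *Let $S\ge66$ be an integer, and set*
$$\varepsilon=2^{-S},\qquad K=2^{67}\lceil H(\varepsilon)+S\rceil,\qquad t=64KS^{33}.$$
*If two $\varepsilon$-accurate populations have $\Delta_t\le2^{-t}$, then $W(\mu,\mu')\le23\varepsilon$.*

*Proof.* Put $m_s=K2^{S-s}$. We show by downward induction that
$$\Delta_{m_s}\le2^{-Ks^{33}}\qquad(66\le s\le S).\tag{2}$$
If $m_s\le t$, as happens for $s=S$, this follows from the hypothesis. Suppose instead that $m_s>t$ and that (2) holds at $s+1$. Set $j=2Ks^{32}$, so that $j\ge6K$ and $m_s\ge32j$.

Fix a smallest $\varepsilon$-net, which has at most $2^K$ members. Given $m_s$ problems $\mathbf z$, let $A$ be the set of answer vectors that contradict some member of the net at most $j$ times. If $A$ shatters $w$ coordinates, then
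$$2^w\le2^K\sum_{i\le j}\binom wi\le2^{K+j}(3/2)^w,$$
and so $w\le4j$.

Each subject contradicts the member nearest to his preference with probability at most $2\varepsilon$ per problem. In either population, the answers therefore fall outside $A$ with probability at most
$$(2em_s\varepsilon/j)^j\le2^{-sj}.$$
Write $f^{\mathbf z}=f'+f''$, where $f'$ is the restriction to $A$. Then $\mathbf E\|f''\|_1\le2\cdot2^{-sj}$. By Lemma 1, and because $1-x\ge4^{-x}$ on $[0,1/2]$,
$$F_{m_s/2}(f')\ge(1-16j/m_s)^{m_s/2}\|f'\|_1\ge2^{-16j}\|f'\|_1.$$
Also, $F_{m_s/2}(f')\le F_{m_s/2}(f^{\mathbf z})+\|f''\|_1$. Taking expectations,
$$\Delta_{m_s}\le2^{16j}\big(\Delta_{m_{s+1}}+4\cdot2^{-sj}\big).$$
Since $s\ge66$, we have $sj=2Ks^{33}\ge K(s+1)^{33}$. Hence $\Delta_{m_s}\le5\cdot2^{16j-K(s+1)^{33}}$. Finally,
$$K(s+1)^{33}-Ks^{33}\ge33Ks^{32}\ge16j+3,$$
which proves (2).

Now apply Lemma 2 with $p=m_{66}$. We have $p\varepsilon/2\ge H(\varepsilon)+S$ and $\Delta_p\le2^{-K}\le\varepsilon$. The result follows. □

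It remains to pass from admissible populations to accurate ones.

**Lemma 3.** *Let $0<\varepsilon<1/9$ and $\gamma=a\varepsilon^k$. Let $J$ be the number of cells into which a smallest $\varepsilon\gamma$-net cuts $Z$. There are an integer $\ell=O(\gamma^{-1}\ln(1/\varepsilon))$ and a map $g\mapsto\tilde g$ with the following properties.*

(i) *Replacing each subject $(c,g)$ by $(c,\tilde g)$ turns an admissible population into a $9\varepsilon$-accurate one, which we call its cleaned version.*

(ii) *For every integer $t\ge1$ and $\beta\in(0,1)$, there is a procedure that uses $m=t\ell$ problems per subject and $n$ subjects, where*
$$\ln n=O\big(m\ln(J/\varepsilon)+\ln(1/\beta)\big),$$
*and returns an admissible population. With probability at least $2/3$, the cleaned versions of the returned and true populations are at distance $\tilde\Delta_t\le\beta$.*

*Proof.* Let $\bar g$ be the average of $g$ on each cell. Call a cell *large* if its measure is at least $\varepsilon/J$. Take $P$ from (F3), with parameters $\gamma/2$ and $\varepsilon$. Set $\tilde g=P(\bar g)$ on large cells and $\tilde g=0$ elsewhere.

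(i) Let $h$ be a member of the net within $\varepsilon\gamma$ of $c$. Almost everywhere,
$$hg\ge\gamma-\big(\gamma\mathbf 1_{\{cg<\gamma\}}+2\cdot\mathbf 1_{\{h\ne c\}}\big).$$
By (1), the term in parentheses has mean at most $3\varepsilon\gamma$. Since $h$ is constant on cells, averaging over cells and applying Markov's inequality gives $\lambda\{h\bar g<\gamma/2\}\le6\varepsilon$. So $c\bar g\ge\gamma/2$ outside a set of measure $7\varepsilon$. The cells that are not large have total measure at most $\varepsilon$. Everywhere else $c\tilde g\ge1-\varepsilon$, which proves (i).

(ii) A *coarse record* lists the answers and the cells of the problems. Let $\bar\Delta$ be the $L^1$ distance between two populations' laws of coarse records of length $m$.

Fix $t$ problems. A cleaned subject gives the answers $y_1,\dots,y_t$ with probability $\prod_i(1+y_i\tilde g(z_i))/2$. This is a polynomial of degree at most $m$ in the values of $\bar g$ on large cells. Its coefficients have total absolute value at most $3^{(\ell+1)t}$.

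For large cells $Q_1,\dots,Q_p$ with $p\le m$, not necessarily distinct, the population mean of $\prod_i\bar g(Q_i)$ is the expectation, over a real record, of
$$\prod_{i\le p}\frac{y_i\,\mathbf 1_{\{z_i\in Q_i\}}}{\lambda(Q_i)}.$$
This is a function of the coarse record, bounded by $(J/\varepsilon)^m$. Summing over the $2^t$ answer vectors gives
$$\tilde\Delta_t\le(18J/\varepsilon)^m\bar\Delta.$$

Let $\xi=\tfrac12\beta(18J/\varepsilon)^{-m}$ and $n=\lceil9(2J)^m/\xi^2\rceil$. There are at most $(2J)^m$ coarse records, so their empirical law has expected $L^1$ error at most $\sqrt{(2J)^m/n}\le\xi/3$. Return any admissible population whose coarse law is within $\xi$ of the empirical one, and an arbitrary admissible population if none exists. With probability at least $2/3$ the true population qualifies, and then $\bar\Delta\le2\xi$. □

To prove Theorem 1, let $S=66+\lceil\log_2(1/\eta)\rceil$ and take $t$ from Proposition 1. Apply Lemma 3 with $9\varepsilon=2^{-S}$ and $\beta=2^{-t}$, and report the distribution of preferences of the returned population. Cleaning does not change preferences, so Proposition 1 bounds the error by $23\cdot2^{-S}\le\eta$. The number of problems is
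$$t\ell=O\big((H(2^{-S})+S)\,S^{34}\eta^{-k}\big).\qquad\square$$

## Appendix B. Upper bounds in Theorems 2 and 3

**B.1. Short experiments.** By (F2), both $H(\varepsilon)$ and $\ln J$ are $O(\ln(1/\varepsilon))$. For $k>0$, the proof of Theorem 1 therefore gives $m=\tilde O(\eta^{-k})$ and $\ln n=\tilde O(\eta^{-k})$.

For $k=0$ we can clean more thoroughly. Let $\Delta^0_j$ be the distance between the error-free versions of two populations. Lemma 2, with $\eta/60$ in place of $\varepsilon$, gives an integer $p=O(\eta^{-1}\ln(1/\eta))$, at least $2v$, such that $W\le2\eta/3+\Delta_p^0$. Iterating Lemma 1,
$$\Delta_p^0\le\binom p{2v}\Delta^0_{2v}.$$
A cleaned record of length $2v$ contains an error with probability at most $18v\varepsilon$. Thus $\Delta^0_{2v}\le\tilde\Delta_{2v}+72v\varepsilon$. Apply Lemma 3 with $t=2v$ and $\beta=72v\varepsilon=\eta p^{-2v}/6$. The error is at most $\eta$, with $m=O(\ln(1/\eta))$ and $\ln n=O(\ln^2(1/\eta))$.

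Since extra answers can be discarded, this proves every upper bound except that of Theorem 3(2) for $m>\eta^{-(k+1)}$.

**B.2. Longer experiments.** Let $k>0$ and impose Assumption 3. We show that, for each $\Lambda\in[1,\eta^{-k}]$, accuracy $\eta$ is attained with
$$m=O\big(\eta^{-(2k+1)}\Lambda^{-1}\ln^2(1/\eta)\big),\qquad\ln n=O\big(\Lambda\ln^2(1/\eta)\big).\tag{3}$$
This suffices. Given $m$, take $\Lambda$ to be a large multiple of $\eta^{-(2k+1)}\ln^2(1/\eta)/m$, and use B.1 if this exceeds $\eta^{-k}$.

*Step 1: a search tree.* Suppose $c$ is within $r$ of a known $h_0\in\mathcal P$, and let $r'=r/(16\theta)$. Applying (F2) conditionally on $E(h_0,r)$, we cover the ball of radius $r$ around $h_0$ by a bounded number of balls of radius $r'$, with centers $h_i\in\mathcal P$. Whenever $\rho(h_i,h_j)\ge r/4$, define
$$D_{ij}=\{h_i\ne h_j\}\setminus\big(E(h_i,r')\cup E(h_j,r')\big),\qquad u_{ij}=\frac1{\lambda(D_{ij})}\int_{D_{ij}}h_ig\,d\lambda.$$
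Then $\lambda(D_{ij})\ge r/8$ and $u_{ji}=-u_{ij}$. A *test* declares a winner between $h_i$ and $h_j$. The correct winner is $h_i$ when $u_{ij}>0$. Run all the tests and move to a center that loses none, or to any center if there is no such one. Then halve $r$.

Let $h_i$ be a center within $r'$ of $c$. Then $c=h_i$ on every $D_{ij}$, and (1) gives $u_{ij}\ge\frac a2(r/16)^k$. If these tests are correct, $h_i$ loses none, and every center that loses none is within $r/4$ of $h_i$. The new center is then within $r/2$ of $c$.

Start at $r=1$ and stop once $r\le\eta/8$. This defines a binary tree of depth at most $T=O(\ln(1/\eta))$. Each node tests the sign of the average $u$ of some $hg$ over a set $D$ with $\lambda(D)\ge\eta/64$. The search succeeds if all tests with $|u|\ge\gamma\equiv\frac a2(\eta/128)^k$ are correct.

*Step 2: a weak test.* Take a block of $B=\lceil\eta^{-(2k+1)}\Lambda^{-2}\rceil\ge1/\eta$ problems. Let $V$ be the sign of the sum of $h(z_i)y_i$ over the problems that fall in $D$, with $\operatorname{sgn}0=0$.

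Given that $j\ge1$ problems fall in $D$, the mean of $V$ has the sign of $u$ and size $\Omega(\min\{1,|u|\sqrt j\})$. Indeed, for odd $j$ this mean vanishes at $u=0$ and has derivative
$$j\binom{j-1}{(j-1)/2}2^{1-j}(1-u^2)^{(j-1)/2},$$
and an even $j$ gives the same mean as $j-1$. Since $B\lambda(D)\ge1/64$, the Paley–Zygmund inequality shows that $j\ge B\lambda(D)/2$ with probability bounded below.

Let $w$ be the mean of $V$ for the given subject. It follows that, whenever $|u|\ge\gamma$, $w$ has the sign of $u$ and $|w|=\Omega(1/\Lambda)$. By (F3), there is a polynomial $P$ of degree $\ell=O(\Lambda\ln(1/\eta))$, bounded by one, such that $|P(w)-\operatorname{sgn}u|\le\eta/(8T)$ in that case.

*Step 3: the estimator.* Consider a hypothetical search that, at each node, declares $u$ positive with probability $(1+P(w))/2$. It ends within $\eta/8$ of $c$ with probability at least $1-\eta/8$. The law $\nu$ of its output, over the population, thus satisfies $W(\nu,\mu)\le\eta/4$.

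The experimenter cannot run this search, but she can estimate $\nu$. Given $\ell$ blocks, replacing each power $w^i$ in $P(w)$ by $V_1\cdots V_i$ gives an unbiased estimate $\psi$ of $P(w)$, with $|\psi|\le3^{\ell+1}$. Reserve $\ell$ blocks for each depth of the tree, so that $m=T\ell B$. For each leaf, multiply the appropriate factors $(1\pm\psi)/2$ along its path. The factors are independent given the subject, so the product is unbiased for the probability of that leaf.

Averaging over subjects estimates the leaf probabilities with expected $L^1$ error at most $2^T3^{(\ell+1)T}/\sqrt n$. Choose $n$ to make this at most $\eta/12$, and take the nearest probability vector in $L^1$. With probability at least $2/3$, the resulting distribution is within $\eta/2$ of $\nu$. This proves (3). □

## Appendix C. Lower bounds in Theorems 2 and 3

**Lemma 4.** *Let $I\subset\mathbf R\setminus\{0\}$ be compact. Let $\Gamma$ be the error of the best uniform approximation of $\operatorname{sgn}$ on $I$ by polynomials of degree at most $\ell$. There are probability measures $\pi_+,\pi_-$ on $I$ with equal moments up to order $\ell$ and*
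$$\pi_+(u>0)-\pi_-(u>0)=\Gamma.$$
*If $I=\{u:\gamma\le|u|\le b\}$ with $0<\gamma<b$, then $\Gamma\ge\frac13\big(\frac{b-\gamma}{b+\gamma}\big)^\ell$.*

*Proof.* The first claim is trivial if $\Gamma=0$. Otherwise, the Hahn–Banach theorem gives a signed measure of norm one that annihilates these polynomials and integrates $\operatorname{sgn}$ to $\Gamma$. Let $\pi_\pm$ be twice its positive and negative parts.

For the second claim, a best approximation $P$ can be taken odd, and $\Gamma\le1$. Define $R$ by $R(u^2)=1-P(u)^2$. It has degree at most $\ell$, satisfies $R(0)=1$, and is bounded by $3\Gamma$ on $[\gamma^2,b^2]$. Chebyshev's bound on the growth of polynomials gives $1\le3\Gamma\big(\frac{b+\gamma}{b-\gamma}\big)^\ell$. □

By connectedness, for every small $r$ there are $c,c'\in\mathcal P$ whose disagreement set $D$ has measure $r$. Let $\gamma=ar^k<b\le1$. For $\gamma\le|u|\le b$, define a subject whose preference is $c$ if $u>0$ and $c'$ if $u<0$, with
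$$g_u=uc\ \text{ on }D,\qquad g_u=c\ \text{ off }D.$$
He is admissible, because the set in (1) is empty when $t\le r$ and lies in $D$ otherwise.

Drawing $u$ from $\pi_+$ or $\pi_-$ gives two populations with $W=r\Gamma$. If $r\Gamma>2\eta$, a successful estimator must tell them apart. The total variation distance between the two laws of the data is at most $n\Delta_m/2$. Hence
$$N(\eta,m)\ge\frac2{3\Delta_m}.\tag{4}$$

The likelihood of a record is a polynomial in $u$ of degree at most $m$, even when problems are selected adaptively. So the two populations are indistinguishable if $\ell\ge m$.

For general $\ell$, suppose $j$ of the random problems fall in $D$. Given $u$, the signs $c(z_i)y_i$ on these problems have density $\prod_i(1+uc(z_i)y_i)$ with respect to the uniform distribution. By Parseval's identity, the squared $L^1$ distance between the two mixtures is at most $\sum_{p>\ell}\binom jp(2b^p)^2$. Since $\mathbf E\binom jp=\binom mpr^p$, Jensen's inequality gives
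$$\Delta_m^2\le4\sum_{p>\ell}\binom mp(rb^2)^p.\tag{5}$$

*The case $k=0$.* Take $b=1$, so that $\Gamma\ge e^{-A\ell}/3$ with $A=\ln\frac{1+a}{1-a}$. Fixing $r$ and taking $\ell=m$ shows that $M(\eta)=\Omega(\ln(1/\eta))$.

If $m\le\eta^{-\omega}$, put
$$\zeta=\frac{1-\omega}2,\qquad r=\eta^{1-\zeta},\qquad\ell=\left\lfloor\frac{\zeta\ln(1/\eta)}{2A}\right\rfloor.$$
For small $\eta$, we have $r\Gamma\ge\eta^{1-\zeta/2}/3>2\eta$. As $mr\le\eta^\zeta$, (5) gives $\Delta_m^2\le8\eta^{\zeta\ell}$. By (4), $\ln N(\eta,m)=\Omega(\ln^2(1/\eta))$.

*The case $k>0$.* Take $r=20\eta$ and $b=2\ell\gamma$, where $1\le\ell\le1/(2\gamma)$. Then
$$\Gamma\ge\frac13\left(\frac{2\ell-1}{2\ell+1}\right)^\ell\ge\frac19,$$
so $r\Gamma>2\eta$. Taking $\ell=m$ shows that $M(\eta)>1/(2\gamma)$.

For arbitrary $m$, take
$$\ell=\left\lfloor\min\left\{\frac1{2\gamma},\ \frac1{16emr\gamma^2}\right\}\right\rfloor.$$
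If $\ell\ge1$, the $p$th term of the sum in (5) is at most $(4emr\gamma^2\ell)^p\le4^{-p}$. Then (4) gives $N(\eta,m)\ge2^{\ell-1}$. In all cases $1+\ln N(\eta,m)=\Omega(\ell+1)$, as required. □

## Appendix D. Proof of Corollary 2

Divide $X$ into $G^d$ equal cubes.

**D.1. Upper bound.** The *range* of a cube is the preference interval between its lowest and highest corners. The ranking of the grid vertices determines all comparisons between cubes with disjoint ranges. If two ranges overlap, one contains the lowest corner of the other cube.

The cubes form at most $dG^{d-1}$ diagonal chains. By strict monotonicity, any alternative lies in at most two ranges per chain. So two preferences that rank the vertices alike are within $4d/G$ of each other. There are $\exp(O(G^d\ln G))$ such rankings. Thus $H(\varepsilon)=O(\varepsilon^{-d}\ln(1/\varepsilon))$, and Theorem 1 applies.

**D.2. Lower bound.** Let $G=\lfloor1/(300d\eta)\rfloor$. We first ignore continuity.

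*Preferences.* A *layer* consists of the cubes whose grid coordinates have a given sum. There are at most $dG$ layers, each with at most $G^{d-1}$ cubes. The layers with at least $G^{d-1}/(2d)$ cubes therefore hold at least half of all cubes. In each of these layers, declare half the cubes, rounded down, *movable*. For small $\eta$ there are $D\ge G^d/6$ movable cubes.

Number all the cubes. Give each movable cube $i$ a weight
$$u_i\in I=\{\pm1,\pm3,\dots,\pm(2L-1)\},$$
and give the others weight zero. The preference $c_u$ ranks cubes first by layer, then by weight, then by number. Within a cube it ranks bundles by the sum of their coordinates. It is transitive and strictly monotone.

Changing the sign of $u_i$ reverses the comparisons between cube $i$ and the immovable cubes of its layer. Hence
$$\rho(c_u,c_{u'})\ge\frac{\#\{i:u_iu_i'<0\}}{4dG^{d+1}}.\tag{6}$$

*Errors.* Suppose $k>0$, and let $L=\lfloor G^k/(8a)\rfloor$. If $x$ and $y$ lie in distinct cubes $i$ and $j$ of one layer, set
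$$g_u(x,y)=\frac{2u_i-2u_j+\operatorname{sgn}(i-j)}{8L}.$$
These pairs have measure at most $1/G$, and on them $aG^{-k}\le c_ug_u\le1$. On all other pairs set $g_u=c_u$, which there does not depend on $u$. The subject is admissible, and $g_u(z)$ is affine in $u$.

Paturi (1992) shows that approximating the $\pm1$-valued majority of $2L-1$ bits within $2/3$ requires degree $\Omega(L)$. A polynomial that approximates $\operatorname{sgn}$ on $I$ gives such an approximation when applied to the sum of the bits. Lemma 4 therefore supplies $\pi_\pm$ on $I$ with $\Gamma\ge2/3$ and $\ell=\Omega(L)$ equal moments.

If $k=0$, take instead $L=1$ and $g_u=c_u$, and let $\pi_\pm$ be the point masses at $\pm1$, so that $\Gamma=1$.

*Populations.* For some absolute $\alpha>0$ and all large $D$, there is a set $\mathcal C\subseteq\{\pm1\}^D$ with $\ln|\mathcal C|\le D/18$ such that any $\lfloor\alpha D\rfloor$ coordinates of a uniform element of $\mathcal C$ are independent and uniform. The dual of a linear code meeting the Gilbert–Varshamov bound has this property.

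Draw $\sigma$ uniformly from $\mathcal C$ in the first population, and from $\{\pm1\}^D$ in the second. Given $\sigma$, draw the $u_i$ independently from $\pi_{\sigma_i}$.

If $k>0$, a monomial in $u$ of degree at most $\alpha D\ell$ has at most $\alpha D$ exponents above $\ell$. Its conditional mean depends only on those coordinates of $\sigma$, so its mean is the same in both populations. Records of length $m\le\alpha D\ell$ therefore have the same law. If $k=0$, each answer depends on at most two coordinates of $\sigma$, and the same holds for $m\le\alpha D/2$. In both cases the threshold is $\Omega(\eta^{-(d+k)})$.

*Separation.* Let $\tau_i=\operatorname{sgn}u_i$. Then $\mathbf E[\tau_i\mid\sigma]=\bar\tau+\Gamma\sigma_i$ for a constant $\bar\tau$. Define
$$\phi(\tau)=\frac1D\max_{\sigma'\in\mathcal C}\sum_i\sigma_i'(\tau_i-\bar\tau).$$
In the first population, choosing $\sigma'=\sigma$ gives $\mathbf E\phi\ge\Gamma\ge2/3$. In the second, the $\tau_i$ are independent with mean $\bar\tau$, and Hoeffding's lemma gives
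$$\mathbf E\phi\le\sqrt{2\ln|\mathcal C|/D}\le1/3.$$
One change of sign moves $\phi$ by at most $2/D$. Every coupling thus has at least $D/6$ sign differences in expectation. By (6), $W\ge1/(144dG)>2\eta$.

*Continuity.* The preference $c_u$ is represented by the rank of the cube containing $x$, plus $\sum_ix_i/(2d)$. Extend the first term monotonically to $\mathbf R^d$ and convolve it with a narrow kernel. For any $\xi>0$, this yields $c_u'\in\mathcal P$ with $\rho(c_u',c_u)\le\xi$. The subject $(c_u',c_u'|g_u|)$ is admissible.

The replacement changes $W$ by at most $2\xi$, and each law of the data by at most $nm\xi$ in total variation. For any fixed $n$, a small enough $\xi$ therefore rules out a successful estimator. Hence $M(\eta)=\Omega(\eta^{-(d+k)})$. □
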